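# The Complexity of Active Anomaly Detection in Heterogeneous Processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The problem of locating one anomalous process among $M$ heterogeneous processes, with $K$ probes per time step, is considered. The Bayes risk is the error probability plus $c$ times the expected detection time. Huang, Cohen, and Zhao gave a low-complexity test that is asymptotically optimal as $c\to0$, for fixed distributions and all but at most three values of $K$. We prove limits on any further improvement when the distributions are part of the input. For every fixed $K$, computing the optimal risk to a prescribed number of bits is PSPACE-complete when the two distributions of each process are at total variation distance at least $1/2$. Hardness holds with four observation letters, and choosing an optimal first probe is PSPACE-hard even under the uniform prior. For $K=1$ and binary observations, unless P = NP, no polynomial-time test is always within a factor $1+M^{-d}$ of optimal, where $d$ is an absolute constant. The same holds for the factor $1+M^A(\log(1/c))^{-\alpha}$, for any fixed $A,\alpha>0$. The hard instances have false-alarm probabilities proportional to $c$.

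***Index Terms*—** Active hypothesis testing, anomaly detection, whereabouts search, computational complexity.

## I. Introduction

A target is hidden in one of $M$ cells, and a searcher probes $K$ cells at a time. A probe of cell $j$ returns an independent sample from $g_j$ if the target is there, and from $f_j$ otherwise. The searcher pays $c$ per time step and $1$ for naming the wrong cell.

Huang, Cohen, and Zhao [1] proposed the deterministic DGFi policy for this problem. Its selection rule is set up with $O(M^2)$ operations on Kullback–Leibler divergences. For a fixed instance, the ratio of its risk to the optimal risk tends to one as $c\to0$, except for at most three values of $K$, all greater than one.

The model has a great deal of structure. The target is stationary, each observation concerns one cell, all probes cost the same, and switching is free. One might therefore hope for an efficient policy that is exactly optimal, or at least approaches the optimum at a guaranteed speed. We show that standard complexity assumptions rule out both.

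### A. Main Results

The first result concerns exact optimality. Fix any $K$, and consider instances with finite alphabets and $\|f_j-g_j\|_{\rm TV}\ge1/2$ for all $j$. Computing the optimal risk to a prescribed number of bits is PSPACE-complete (Theorem 1). Choosing an optimal first probe is PSPACE-hard already with four letters and the uniform prior. Unlimited offline computation does not remove the difficulty: unless $\mathrm{PSPACE}=\Sigma_2^p$, optimal policies do not always have polynomial-size circuits (Corollary 1).

The second result concerns approximation, for $K=1$ and binary observations. Each cell is then described by its prior, its miss probability, and its false-alarm probability. Unless P = NP, there is a constant $d$ such that no polynomial-time policy is always within a factor $1+M^{-d}$ of optimal (Theorem 2). Nor can such a policy guarantee the ratio $1+M^A(\log(1/c))^{-\alpha}$, however large $A$ and however small $\alpha>0$ (Corollary 2). Thus the convergence established in [1] admits no rate of this form that holds uniformly over instances, even if DGFi is replaced by another efficient policy.

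Both results come from one feature of the model. After an alarm, the searcher must either trust it or confirm it. The better choice depends on the *sum* of the posterior weights of the other cells. This sum can store the state of a long computation.

### B. Related Work

The asymptotic theory begins with Chernoff [2]. Cohen and Zhao [3] treated homogeneous cells, and [1] treated heterogeneous ones. Tsopelakos and Fellouris [4] proved first-order optimality of slightly randomized ordering rules for general sampling budgets and numbers of anomalies. Lalley and Lorden [5] studied second-order optimality. In these works the distributions stay fixed as the error probability vanishes.

Exact solutions are known in special cases. Kadane [6] analyzed budgeted whereabouts search without false alarms. Castañón [7] solved a fixed-horizon problem with identical cells under a symmetry condition. Simchi, Kochman, and Sabag [8] recently proved that following the leader is optimal for identical continuous-time Gaussian channels under the uniform prior.

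Known hardness results use features absent from the present model. These include arbitrary tests on the hypotheses [9], general partially observed dynamics [10], switching costs [11], and path constraints [12]. A closer relative is Pandora's problem with nonobligatory inspection, which is NP-hard but has succinct optimal policies [13]. We are not aware of an earlier hardness result for the model of [1].

Several known ideas enter our proofs. Subset-sum games against a random opponent were used by Haase and Kiefer [14] for Markov decision processes with a budget. There the reduction may design a control graph, whereas here every probe is available at every time. Corollary 1 follows the pattern of a similar consequence in [10]. The binary case leads to a restricted form of scheduling with controllable processing times, whose general form is NP-hard [15]. We use Smith's rule [16] and the expression of its cost as a squared $L^2$ norm [17].

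## II. Problem Formulation

An instance consists of integers $1\le K<M$, a cost $c\in(0,1)$, a prior $\pi$, and distributions $f_j,g_j$ on a finite alphabet. The cost and all probabilities are positive rationals written in binary. The instance is *separated* if $\|f_j-g_j\|_{\rm TV}\ge1/2$ for every $j$.

At each time a strategy $\Gamma$ either probes a set of $K$ cells or stops. Let $\tau$ be its stopping time and $\delta$ the cell it declares. Write $\mathbf P_i,\mathbf E_i$ for probability and expectation under the hypothesis $H_i$ that the target is in cell $i$. For $v\in[0,\infty)^M$, put $|v|=\sum_i v_i$ and

$$J(v,\Gamma)=\sum_i v_i\big(\mathbf E_i\tau+\mathbf P_i(\delta\ne i)/c\big),\qquad V(v)=\inf_\Gamma J(v,\Gamma).$$

The Bayes risk is $R(\Gamma)=cJ(\pi,\Gamma)$, and the optimal risk is $R^*=cV(\pi)$.

The function $V$ is positively homogeneous and nondecreasing in each coordinate. It satisfies the Bellman equation

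$$V(v)=\min\Big\{\frac{|v|-\max_i v_i}{c},\ \min_{|B|=K}V(v;B)\Big\},\qquad V(v;B)=|v|+\sum_yV(v^{B,y}).\tag{1}$$

Here $y$ ranges over the outcomes of probing $B$, and $v_i^{B,y}=v_i\mathbf P_i(y\mid B)$. Costs are nonnegative and there are finitely many actions, so choosing minimizers in (1) gives a deterministic optimal strategy. Randomized strategies are mixtures of deterministic ones.

A *polynomial-time policy* is a deterministic algorithm that maps an instance and a history to the next action, in time polynomial in their total length.

We write $O^*(x)$ for a quantity whose absolute value is at most $x$ times a fixed polynomial in $M$. A parameter is *small* if it is below the reciprocal of a sufficiently large fixed polynomial in $M$.

## III. The Rare-Alarm Instances

### A. Trusting or Confirming an Alarm

Let $M=KT\ge3$, and split the alphabet into *alarms* $a\in\mathcal A$ and *quiet letters* $q\in\mathcal Q$. A *rare-alarm instance* has a prior proportional to a weight vector $u$, and distributions

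$$\begin{aligned}f_j(a)&=c\beta_j(a),&g_j(a)&=(1-\epsilon_j)p_j(a),\\ f_j(q)&=\frac{1-c\sum_a\beta_j(a)}{|\mathcal Q|},\quad&g_j(q)&=\frac{r_j(q)}{|\mathcal Q|}.\end{aligned}\tag{2}$$

Here $p_j$ is a distribution on $\mathcal A$, and $\epsilon_j$ is the average of $r_j$ over $\mathcal Q$. We require, for a small $\epsilon>0$,

$$1\le u_j\le1+3\epsilon,\qquad \frac\epsilon2\le r_j(q)\le2\epsilon,\qquad 0<\beta_j(a)\le\frac{p_j(a)}{12K},\qquad c\le\epsilon^4.\tag{3}$$

These instances are separated.

Suppose that the first probe of cell $j$ gives alarm $a$, and that the other cells have total weight $Z$. Trusting the alarm contributes about $\beta_j(a)Z$ to $J$. Waiting for a second alarm contributes about $p_j(a)u_j$. This suggests the cost function

$$\phi_j(Z)=\sum_{a\in\mathcal A}\min\{p_j(a)u_j,\ \beta_j(a)Z\}.\tag{4}$$

### B. The Associated Scheduling Problem

A history is *quiet* if it contains no alarm. A *schedule* chooses sets $B_1,\dots,B_T$ of $K$ cells, each as a function of the preceding quiet history. A strategy *follows* the schedule if it makes these choices up to time $T$ as long as no alarm has occurred.

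Run a schedule on independent uniform letters from $\mathcal Q$, and call a realization a *path*. Start from $u(0)=u$. Obtain $u(t)$ from $u(t-1)$ by multiplying the weight of each $j\in B_t$ by $r_j(q)$, where $q$ is the letter that $j$ returns.

Let $t_j$ be the first time cell $j$ is probed, and let $n_t$ be the number of cells still unprobed after time $t$. Put $Z_j(t)=|u(t)|-u_j(t)$. The *cost* of the path is

$$\mathcal C=\sum_{t=1}^T|u(t-1)|+\sum_{j:\,t_j\le T}\phi_j(Z_j(t_j))+V(u(T)).\tag{5}$$

A path is a *sweep* if it probes each cell exactly once.

**Lemma 1.** *In a rare-alarm instance, the following hold.*

*(a) Stopping is not optimal after any quiet history of length at most $T$. A deterministic strategy that stops after such a history has $J(u,\Gamma)\ge|\mathcal Q|^{-M}\epsilon^{-3}/4$.*

*(b) A strategy that follows a schedule has $J(u,\Gamma)\ge\mathbf E\,\mathcal C-O^*(\epsilon^4)$. If every path of the schedule is a sweep, then $V(u)\le\mathbf E\,\mathcal C+O^*(\epsilon^4)$.*

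*(c) On every path,*

$$\mathcal C\ge\sum_{t=0}^Tn_t+\sum_{j:\,t_j\le T}\phi_j(n_{t_j})-O^*(\epsilon).$$

*On a sweep this is an equality up to $O^*(\epsilon)$.*

*Proof:* See Appendix A. ∎

## IV. Complexity Analysis

**Theorem 1.** *Fix $K\ge1$.*

*(a) Given a separated instance and $k$ in unary, computing $R^*$ to within $2^{-k}$ is PSPACE-complete under polynomial-time Turing reductions. Hardness holds with a four-letter alphabet.*

*(b) For separated instances with four letters and the uniform prior, it is PSPACE-hard to distinguish whether every optimal strategy probes cell 1 at time 1 or no optimal strategy does.*

*Proof:* We outline the argument here and give the details in Appendix B. A quantified Boolean formula is encoded as a game. The player repeatedly chooses a number, a coin chooses its sign, and the signed sum must hit a target. We design the functions $\phi_j$ so that good schedules play this game, with the sum stored in the weights of the cells already probed.

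The obstacle is that each $\phi_j$ is concave, so it rewards spreading the sum rather than hitting a point. We use four cells to produce a reward equal to a quadratic plus the indicator of a hit. The sum is a martingale, so the quadratic can be cancelled by charging each chosen number for its square. ∎

**Corollary 1.** *Fix $K\ge1$. Suppose every separated four-letter instance with the uniform prior has an optimal strategy whose first $M$ actions are computed from the history by a Boolean circuit of size polynomial in the instance length. Then $\mathrm{PSPACE}=\Sigma_2^p$.*

*Proof:* See Appendix B. ∎

## V. Extension to Binary Observations

The differences in risk used for Theorem 1 are exponentially small. The next theorem shows that an inverse-polynomial relative error is already out of reach, even for binary sensors.

**Theorem 2.** *Consider separated instances with $K=1$, a binary alphabet, and arbitrary priors. There is an absolute constant $d$ such that, unless P = NP, no polynomial-time policy satisfies*

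$$R(\Gamma)\le(1+M^{-d})R^*$$

*on all of them. Unless P = NP, there is also no fully polynomial-time approximation scheme for $R^*$ on these instances.*

*Proof:* The details are in Appendix C. Fix the set of cells whose alarms will be trusted. The best order of probes is then explicit, and its cost is a quadratic function of that set. By tuning the miss probabilities, we turn this function into the squared distance between a sum of boxes and a prescribed step function. The distance can be made zero exactly when a given instance of 3-PARTITION has a solution. ∎

**Corollary 2.** *Fix $A,\alpha>0$. Unless P = NP, no polynomial-time policy satisfies*

$$R(\Gamma)\le\Big(1+\frac{M^A}{(\log(1/c))^\alpha}\Big)R^*$$

*on all separated instances with $K=1$ and a binary alphabet.*

*Proof:* See Appendix C. ∎

## VI. Conclusion

Single-target search among heterogeneous cells has a simple first-order solution, but its exact solution is PSPACE-hard. With binary sensors, a sufficiently small inverse-polynomial relative error is NP-hard to attain.

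These bounds are consistent with [1], where the distributions are fixed before $c$ tends to zero. In (2) the false-alarm probabilities decrease with $c$. We do not settle the complexity for a fixed finite family of distributions, or for approximation within a fixed constant factor.

## Appendix A: Proof of Lemma 1

We first determine the optimal cost after an alarm.

**Lemma 2.** *In a rare-alarm instance, fix $v\in[0,\infty)^M$ and a cell $j$. Put $Z=|v|-v_j$ and $\Phi=\min\{v_j/(1-\epsilon_j),\,Z/c\}$. Then:*

*(i) $V(v)\le4M|v|$.*

*(ii) $\min\{v_j,Z/c\}\le V(v)\le\Phi+O^*(\epsilon^4v_j+Z)$.*

*(iii) If $Z/c\le v_j$, or if every $4K$ cells other than $j$ have total weight at most $Z/2$, then $V(v)\ge\Phi-O^*(\epsilon^4v_j)$.*

*Proof:* (i) Cycle through $T$ disjoint blocks of $K$ cells, and declare a cell as soon as it has given two alarms. Under $H_i$, let $N$ be the number of samples cell $i$ needs to give two alarms. Then $\mathbf E_iN\le3$, $\mathbf E_iN^2\le9$, and $\tau\le TN$. Every other cell is probed at most $N$ times, and its sample sequence is independent of $N$. The error probability is therefore at most $9Mc^2\le c$. So this strategy costs at most $3M+1\le4M$ under each hypothesis.

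(ii) Stopping costs at least $\min\{Z,v_j\}/c$, and probing costs at least $v_j$. This gives the lower bound.

Declaring $j$ at once costs $Z/c$. Alternatively, probe a set containing $j$ up to four times, and declare $j$ at its first alarm. After four quiet letters, start the strategy in (i). This costs at most $1/(1-\epsilon_j)+4M(2\epsilon)^4$ under $H_j$, and at most $8+4M$ under any other hypothesis.

(iii) The case $Z/c\le v_j$ follows from (ii), so assume $Z>cv_j$. Keeping only the quiet outcomes in (1) gives

$$V(v;B)\ge v_j+(1-c)^K\,\mathbf E\,V(v').\tag{6}$$

Here $v'$ is obtained by multiplying each $v_i$, $i\in B$, by $r_i(q_i)$, with independent uniform $q_i\in\mathcal Q$.

Let $Z^{(s)}(v)$ be the weight left after deleting cell $j$ and the $sK$ heaviest other cells. Then $Z^{(s-1)}(v')\ge Z^{(s)}(v)$. We claim that, for every vector $v$,

$$Z^{(s)}(v)\ge2cv_j\quad\Longrightarrow\quad V(v)\ge(1-c)^{sK}v_j(1+\epsilon_j+\dots+\epsilon_j^s).\tag{7}$$

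For $s=0$ this follows from (ii). For $s\ge1$, stopping costs at least $2v_j$. For a probe, apply (6) and the induction hypothesis, using $v'_j\le v_j$ and $\mathbf Ev'_j\ge\epsilon_jv_j$. This proves (7).

For the given vector, $Z^{(4)}(v)\ge Z/2>cv_j/2$. There are three kinds of action.

- Stopping costs at least $\min\{Z/c,2v_j\}\ge\Phi$.
- If $j\notin B$, then (ii) gives $V(v')\ge v_j/2$. By (6), $V(v;B)\ge v_j/(1-\epsilon_j)$.
- If $j\in B$, then $v'_j\le v_j/4$, so (7) applies to $v'$ with $s=3$. By (6), $V(v;B)\ge(1-c)^{4K}v_j(1+\epsilon_j+\dots+\epsilon_j^4)$.

Since $c\le\epsilon^4$, each bound is at least $\Phi-O^*(\epsilon^4v_j)$. ∎

We now prove Lemma 1. Associate with a history $h$ the vector $(u_i\mathbf P_i(h))_i$. If $h$ is quiet and has length $t\le T$, then by (2) this vector lies coordinatewise between $(1-c)^M$ and $1$ times $|\mathcal Q|^{-Kt}u(t)$.

*Part (a).* At most $M$ probes have been made, so at least two cells have been probed at most once. Both have weight at least $\epsilon/2$ in $u(t)$. Hence stopping at $h$ contributes at least $|\mathcal Q|^{-Kt}\epsilon/(4c)$ to $J$. By Lemma 2(i), an optimal continuation contributes at most $8M^2|\mathcal Q|^{-Kt}$. This proves (a). The same comparison for the vector $u(t)$ itself shows that stopping is not optimal there, so $V(u(t))\ge|u(t)|$.

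*Part (b).* Split the cost of a strategy at the first alarm, or at time $T$ if no alarm has occurred.

If the first alarm comes together with another, one of them is false. Such histories have total weight at most $Mc|u|$. By Lemma 2(i), their optimal continuations contribute $O^*(c)$.

Suppose instead that the first alarm is a single letter $a$, from cell $j$ at time $t$. The associated vector lies between $(1-c)^M$ and $1$ times $|\mathcal Q|^{-(Kt-1)}v^{t,j,a}$, where

$$v^{t,j,a}_j=(1-\epsilon_j)p_j(a)u_j(t-1),\qquad v^{t,j,a}_i=c\beta_j(a)u_i(t)\quad(i\ne j).$$

By monotonicity, homogeneity, and Lemma 2(i), the least cost of a strategy that follows the schedule is

$$\mathbf E\Big[\sum_{t=1}^T\Big(|u(t-1)|+\sum_{j\in B_t}\sum_aV(v^{t,j,a})\Big)+V(u(T))\Big]+O^*(c).\tag{8}$$

Consider a first probe, $t=t_j$. If $n_t\ge10K$, then $Z_j(t)\ge10K$, while any $4K$ cells weigh at most $5K$ in $u(t)$. If $n_t<10K$, then $Z_j(t)\le11K$, and (3) gives $\beta_j(a)Z_j(t)\le v_j^{t,j,a}$. In both cases Lemma 2(iii) applies to $v^{t,j,a}$. Together with Lemma 2(ii), it gives

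$$\sum_aV(v^{t,j,a})=\phi_j(Z_j(t))+O^*(\epsilon^4).$$

The alarm terms of (8) for repeated probes are nonnegative, and a sweep has none. This proves (b).

*Part (c).* We have $|u(t)|=n_t+O^*(\epsilon)$ and $Z_j(t_j)=n_{t_j}+O^*(\epsilon)$, and $\phi_j$ is 1-Lipschitz. Moreover $V(u(T))\ge|u(T)|\ge n_T$. On a sweep, $n_T=0$ and $V(u(T))=O^*(\epsilon)$ by Lemma 2(i). ∎

## Appendix B: Proofs of Theorem 1 and Corollary 1

### A. Membership in PSPACE

In a separated instance, each cell has a set of letters whose probabilities under $f_j$ and $g_j$ differ by at least $1/2$. Probe each cell $\lceil8\log(M/c)\rceil$ times, and compare the frequency of this set with the midpoint of the two probabilities. By Hoeffding's inequality, all cells are classified correctly with probability at least $1-c$. Thus $V(v)\le H_0|v|$ for all $v$, where $H_0=M\lceil8\log(M/c)\rceil+1$.

Given any history, an optimal strategy therefore has expected remaining time at most $H_0$. Repeated use of Markov's inequality gives $\mathbf P(\tau>2H_0k)\le2^{-k}$. Imposing the horizon $2H_0k$ thus raises the optimal risk by at most $2^{-k}$.

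The finite-horizon version of (1) can be evaluated depth first. Its depth is polynomial, and its numbers have a common denominator of polynomial length. Polynomial space suffices.

### B. A Game with Random Signs

Deciding the truth of a quantified Boolean formula in 3-CNF is PSPACE-complete [18]. We first apply the usual encoding of clauses by digits.

For variable $i$ and value $y\in\{0,1\}$, let $D_i^y$ be the sum over clauses $s$ of $10^s$ times the number of literals of clause $s$ made true by that value. For each clause $s$, append two innermost existential slack variables, with $D_i^y=y\,10^s$. Put $D^*=3\sum_s10^s$. No carries occur. Hence an assignment satisfies all clauses exactly when the slack variables can be set so that $\sum_iD_i^{y_i}=D^*$.

Suppose there are now $n_0-1$ variables, of which $l$ are existential. Put

$$H=1+\sum_{i,y}D_i^y,\qquad\theta=lH+2D^*-\sum_{i\ \rm universal}(D_i^0+D_i^1).$$

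The game has $n_0$ stages. At stage $k$ the player picks a number $\xi_k$ from two offers, and then sees an independent fair sign $\sigma_k$. Let $S=\sum_{k\le n_0}\sigma_k\xi_k$.

Stages $2,\dots,n_0$ correspond to the variables in quantifier order.

- An existential variable $i$ offers $H+2D_i^0$ and $H+2D_i^1$. The player's choice sets $y_i$.
- A universal variable $i$ offers $|D_i^1-D_i^0|$ twice. We identify the two signs with the two values of $y_i$ so that $\sigma_k\xi_k=2D_i^{y_i}-D_i^0-D_i^1$.

At stage 1 the player either *accepts*, taking $0$, or *declines*, taking one more than the sum of $|\theta|$ and all later offers. Declining makes $S=\theta$ impossible. With $b=2^{-l}-2^{-n_0}$, define

$$\text{score}=\mathbf P(S=\theta)+b\,\mathbf 1\{\text{decline}\}.$$

A *pure play* makes the choice at stage $k$ as a function of $\sigma_2,\dots,\sigma_{k-1}$. Let $\omega$ be the largest score of a pure play.

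**Lemma 3.** *A pure play with score greater than $\omega-2^{-n_0}$ accepts if and only if the formula is true. In that case, its choices when all existential stages receive the sign $+$ form a winning strategy for the existential variables.*

*Proof:* If some existential stage receives the sign $-$, then $S-\theta\le-2H+2\sum_i\max_yD_i^y<0$. Otherwise $S-\theta=2(\sum_iD_i^{y_i}-D^*)$.

An accepting play that reaches $D^*$ for all values of the universal variables therefore scores $2^{-l}=b+2^{-n_0}$. Such a play exists exactly when the formula is true. Every other accepting play scores at most $2^{-l}-2^{-(n_0-1)}=b-2^{-n_0}$. Declining scores $b$. ∎

### C. Expressing the Score by Four Thresholds

Choose $m\ge22$, polynomially bounded in the formula length, such that $N=2^m\ge|S-\theta|+2$ for every possible $S$. Append $m$ stages whose two offers both equal $\frac12,1,2,\dots,2^{m-2}$, respectively, and let $n=n_0+m$.

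The signed sum $U$ of the new stages is independent of $S$. It is uniform on $\{-h,-h+1,\dots,h\}$, where $h=(N-1)/2$. Define

$$(\theta_1,\dots,\theta_4)=(\theta+h-1,\ \theta+h+1,\ \theta-h+1,\ \theta-h-1),\qquad(\lambda_1,\dots,\lambda_4)=(1,3,1,3).$$

**Lemma 4.** *For every way of playing, including a randomized one,*

$$\frac N2\,\mathbf E\sum_{r=1}^4\lambda_r|S+U-\theta_r|=C+2\,\mathbf E\sum_{k=1}^n\xi_k^2+\mathbf P(S=\theta),$$

*where $C$ does not depend on the play.*

*Proof:* For an integer $s$, let $\Lambda(s)=s(s+1)/2$ if $s\ge0$, and $\Lambda(s)=0$ otherwise. For $s\le N$,

$$\mathbf E(s-h\pm U)^+=\frac1N\sum_{i=0}^{N-1}(s-i)^+=\frac{\Lambda(s)}N.$$

Checking $s=0$ and $s\ge1$, and using symmetry, gives

$$\Lambda(s+1)+3\Lambda(s-1)+\Lambda(1-s)+3\Lambda(-1-s)=2s^2+1+\mathbf 1\{s=0\}.$$

Apply $|x|=2x^+-x$ to $x=S+U-\theta_r$ for $r=1,2$, and to $x=\theta_r-S-U$ for $r=3,4$. The terms linear in $S+U$ cancel. With $s=S-\theta$, we obtain

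$$\mathbf E\Big[\sum_r\lambda_r|S+U-\theta_r|\ \Big|\ S\Big]=4N+\frac2N\big(2s^2+1+\mathbf 1\{s=0\}\big).$$

Each $\xi_k$ is chosen before $\sigma_k$ is seen, so $\mathbf E(S-\theta)^2=\theta^2+\mathbf E\sum_{k\le n_0}\xi_k^2$. The numbers $\xi_k$ with $k>n_0$ are constants. ∎

### D. The Instance

Let $T=2n+4$, $M=KT$, $\mathcal A=\{1,2\}$, $\mathcal Q=\{+,-\}$, and $u_j=1$ for all $j$. Each cell $j$ carries a number $x_j$ and has one or two *allowed times*.

- For each $k\le n$, two *stage cells* carry the two offers of stage $k$. Their allowed times are $k$ and $k'=n+4+k$. Cell 1 carries the accepting offer of stage 1.
- For $r=1,\dots,4$, one *threshold cell* carries $0$ and has allowed time $n+r$.
- For each $t\le T$, there are $K-1$ *filler cells* that carry $0$ and have allowed time $t$.

For an $\epsilon$ to be fixed below, set

$$\eta=\frac{1}{2\big(N+\sum_jx_j+\max_r|\theta_r|\big)^2},\qquad\kappa=\frac1{100M^3},\qquad\gamma=\frac{\kappa\epsilon\eta}{3N},\qquad c=\epsilon^4,$$

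and let $r_j(\pm)=\epsilon(1\pm\eta x_j)$. Define

$$z_t=K(T-t)+\epsilon(Kt-1),\qquad\Pi(Z)=\kappa(4MZ-Z^2),\qquad L_t(Z)=\Pi(Z)+\kappa(Z-z_t)^2.$$

The function $L_t$ is affine: it is the tangent to $\Pi$ at $z_t$. Its slope lies in $[2\kappa M,4\kappa M]$.

Give each stage cell the fee $F_j=2x_j^2$, reduced by $b$ for the declining cell. Then $|\gamma F_j|\le\kappa\epsilon$. Put

$$\psi_j(Z)=\begin{cases}\min\{L_k(Z)+\gamma F_j,\ L_{k'}(Z)\},&j\text{ a cell of stage }k,\\ L_{n+r}(Z)-\frac{\kappa\lambda_r}6\,|Z-z_{n+r}-\epsilon\eta\theta_r|,&j\text{ threshold cell }r,\\ L_t(Z),&j\text{ a filler for time }t.\end{cases}\tag{9}$$

On $[0,M]$, each of these functions has the form

$$\psi_j(Z)=\psi_j(0)+\beta_j(1)\min\{Z,\zeta_j\}+\beta_j(2)Z,$$

with $\beta_j(1),\beta_j(2)>0$, $\beta_j(1)+\beta_j(2)\le5\kappa M$, and $12K\le\zeta_j\le M$. For a stage cell, $\zeta_j$ is within $\epsilon$ of $(z_k+z_{k'})/2\ge13K$. For a threshold cell, it is within $\epsilon$ of $z_{n+r}\ge Kn$. For a filler, take $\zeta_j=M$ and split the slope equally.

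Set $p_j(1)=\beta_j(1)\zeta_j\le1/2$ and $p_j(2)=1-p_j(1)$. Then $p_j(2)/\beta_j(2)\ge M$. Hence (3) holds, and $\phi_j=\psi_j-\psi_j(0)$ on $[0,M]$. Also $\sum_j\phi_j(M)\le1/20$.

### E. Good Schedules Play the Game

Call a path *regular* if it is a sweep that probes each cell at an allowed time. On such a path, the fillers and threshold cells have fixed times. The only freedom is which cell of stage $k$ is probed at time $k$, the other being probed at time $k'$.

A schedule is *regular* if all its paths are. A regular schedule plays the game, with the quiet letters of the chosen stage cells as signs. Conditioning on $\sigma_1$ and on the letters of the fillers expresses it as a mixture of pure plays with the same first choice.

**Lemma 5.** *For small $\epsilon$, every irregular path costs at least $\kappa/4$ more than every regular path. Moreover, there is a constant $C_1$ such that every regular schedule has*

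$$\mathbf E\,\mathcal C=C_1-\gamma\cdot\mathrm{score}.$$

*Proof:* Let $C_2=\sum_{t=0}^TK(T-t)$. A path that is not a sweep has $n_t\ge K(T-t)$ for all $t$, and $n_T\ge1$. By Lemma 1(c), it costs at least $C_2+1-O^*(\epsilon)$. A sweep costs at most $C_2+1/20+O^*(\epsilon)$.

More precisely, the cost of a sweep is

$$C_2+K\sum_{t=1}^T\Pi(z_t)-\sum_j\psi_j(0)+\sum_j\big[\psi_j(z_{t_j})-\Pi(z_{t_j})\big]+O^*(\epsilon).$$

The first three terms do not depend on the sweep. A bracket is $O^*(\epsilon)$ if $t_j$ is allowed. Otherwise it is at least $\kappa/2-O^*(\epsilon)$, because distinct $z_t$ differ by at least $1-\epsilon$, and $y^2-y/2\ge1/2$ for $y\ge1$. This proves the first claim.

Now take a regular schedule. Let $X_t$ be the sum of the numbers $x_j$ of the cells probed by time $t$, each multiplied by the sign it returned. This is a mean-zero martingale, and $X_n=\dots=X_{n+4}=S+U$.

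The expectation of $|u(t)|$ is therefore the same for all regular schedules. So is $\mathbf EV(u(T))$, since the signs can be attached to the cells in advance and every cell is probed once.

At time $t$, the fillers have $Z_j(t)=z_t+\epsilon\eta X_t$. The remaining probed cell has $Z_j(t)=z_t+\epsilon\eta X_{t-1}$. Both values are within $\epsilon$ of $z_t$. For a stage cell, the minimum in (9) is thus attained by the first branch at time $k$ and by the second at time $k'$.

Sum (9) over the cells, grouping by time. The terms $L_t$ are affine, so their expectations do not depend on the schedule. Up to a constant, $\mathbf E\,\mathcal C$ therefore equals

$$\gamma\Big(2\,\mathbf E\sum_{k=1}^n\xi_k^2-b\,\mathbf 1\{\text{decline}\}\Big)-\frac{\kappa\epsilon\eta}6\,\mathbf E\sum_r\lambda_r|S+U-\theta_r|.$$

Since $\kappa\epsilon\eta/6=\gamma N/2$, Lemma 4 gives the second claim. ∎

### F. Completion of the Proofs

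Let $\mu=\gamma2^{-n_0}$, which is proportional to $\epsilon$. Choose a small $\epsilon\le2^{-M}$ for which the errors $O^*(\epsilon^4)$ in Lemma 1(b) are at most $\mu/10$. A power of two with polynomially many bits suffices, so the instance can be built in polynomial time. By Lemmas 1(b) and 5,

$$V(u)\le C_1-\gamma\omega+\mu/10.$$

Let $\Gamma$ be a deterministic strategy with $J(u,\Gamma)\le V(u)+\mu/2$. By Lemmas 1(a) and 2(i), it follows a schedule. By Lemma 1(b), that schedule has

$$\mathbf E\,\mathcal C\le C_1-\gamma\omega+0.7\mu.\tag{10}$$

*Repair* the schedule as follows. At its first choice that is incompatible with a regular path, switch to a fixed regular completion. By Lemma 5, this lowers $\mathbf E\,\mathcal C$ by at least $\kappa/4$ times the probability of a switch.

The repaired schedule costs at least $C_1-\gamma\omega$, and $\kappa/4>\mu$. Hence the first action is not changed. By (10), the repaired schedule has score greater than $\omega-2^{-n_0}$, and so does one of its pure components. By Lemma 3, $\Gamma$ probes cell 1 at time 1 if and only if the formula is true. A randomized optimal strategy is almost surely a deterministic optimal one, so Theorem 1(b) follows.

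We have also shown that one of the two regular first actions is optimal, while the other has $V(u;B)>V(u)+\mu/2$. By (1), each of these two values is $|u|$ plus a sum of $4^K$ values of $V$. Each value of $V$ is a known multiple of an optimal risk for the same distributions under another rational prior. Thus $2\cdot4^K$ evaluations of optimal risks, to polynomially many bits, decide the formula. This proves Theorem 1(a).

Finally, assume the hypothesis of Corollary 1, and let the formula be true. Take the circuit of an optimal strategy, repair it, and hard-wire the letters that select a best pure component. By Lemma 3, this gives polynomial-size circuits that set each existential variable from the preceding universal ones and always satisfy the formula. A false formula has no such circuits. Guessing the circuits and checking all universal assignments is a $\Sigma_2^p$ procedure. Hence $\mathrm{PSPACE}=\Sigma_2^p$. ∎

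## Appendix C: Proofs of Theorem 2 and Corollary 2

In 3-PARTITION we are given positive integers $s_1,\dots,s_n$, with $n=3m$ and total $mS$. We must decide whether they can be split into $m$ triples, each of sum $S$. The problem is NP-complete even when $S$ is bounded by a fixed polynomial in $n$ [19]. We assume such a bound, and $n\ge15$.

### A. Boxes and Orders

There are $M=nm$ cells $j=(i,k)$, with $i\le n$ and $k\le m$. Let $\epsilon=M^{-d_2}$ and $\eta=\epsilon M^{-d_1}$. The integer constant $d_1$ is chosen sufficiently large first, and then $d_2$. For $j=(i,k)$, put

$$\beta=\frac2{2n-1},\qquad w_j=1+\eta s_i,\qquad\rho_k=1+\beta+k\eta,\qquad\beta_j=\rho_kw_j-1,\qquad I_j=[1/w_j,\rho_k).$$

Then $\beta_j=\beta+O^*(\eta)$. Define the step function

$$\Theta(z)=\sum_{i=1}^n(1+\eta s_i)\,\mathbf 1\Big\{z\ge\frac1{1+\eta s_i}\Big\}-(3+\eta S)\sum_{k=1}^m\mathbf 1\{z\ge\rho_k\},$$

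which has bounded support. For $x\in\{0,1\}^M$, let

$$G_x=\sum_jx_jw_j\mathbf 1_{I_j},\qquad\Delta(x)=\frac12\int_0^\infty(G_x-\Theta)^2\,dz.$$

**Lemma 6.** *Some $x$ has $\Delta(x)=0$ if and only if the 3-PARTITION instance has a solution. If $\Delta(x)\ne0$, then $\Delta(x)\ge\eta^3/4$. If $|x|\ne n$, then $\Delta(x)\ge\beta/4$.*

*Proof:* We have $G_x=\Theta$ exactly when their jumps agree. The upward jumps agree when each size occurs among the selected cells as often as in the input. The jump at $\rho_k$ agrees when the selected cells $(i,k)$ have total weight $3+\eta S$. Since $\eta mS<1$, this means that there are three of them and their sizes sum to $S$. These conditions describe a partition of the multiset of sizes into the required triples.

The function $G_x-\Theta$ takes values in $\eta\mathbb Z$, because $1/\eta$ is an integer. Its distinct jump points are at least $\eta/2$ apart. This gives the second claim. On $[1,1+\beta)$ it equals $|x|-n+O^*(\eta)$, which gives the third. ∎

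For an order of the cells, let $R_j$ be the sum of $w_l$ over the cells $l$ that come after $j$. Put

$$W=\sum_jw_j\mathbf 1_{[0,1/w_j)},\qquad h_j=w_j\int_{I_j}(W+\Theta)\,dz-\frac{w_j\beta_j}2.$$

On $[1,1+\beta)$ we have $W=0$ and $\Theta=n+O^*(\eta)$. The rest of $I_j$ has length $O^*(\eta)$. Hence

$$h_j=(n-\tfrac12)\beta+O^*(\eta)=1+O^*(\eta).$$

**Lemma 7.** *There is a constant $C$ such that, for every $x$,*

$$\min_{\rm orders}\sum_j(1+\beta_jx_j)R_j=C+\Delta(x)+\sum_jh_jx_j.$$

*Proof:* Let $y_j=(1+\beta_jx_j)/w_j$. This is the left endpoint of $I_j$ if $x_j=0$, and the right endpoint if $x_j=1$. A pair in which $j$ precedes $l$ contributes $w_jw_ly_j$. Sorting by increasing $y_j$ minimizes all these contributions at once. Since $\sum_jw_j\mathbf 1_{[0,y_j)}=W+G_x$, the minimum is

$$\sum_{j<l}w_jw_l\min\{y_j,y_l\}=\frac12\int_0^\infty(W+G_x)^2dz-\frac12\sum_jw_j(1+\beta_jx_j).$$

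Now use $(W+G_x)^2=(G_x-\Theta)^2+2G_x(W+\Theta)+W^2-\Theta^2$. ∎

### B. The Instance

Define

$$e_j=\frac{h_j-w_j+\beta_jM\epsilon-\nu}{1+\beta_j},\tag{11}$$

where $\nu$ is the unique rational number for which $\sum_je_j=M\epsilon$. The numerators differ from one another by $O^*(\eta)$, and the denominators are $1+\beta+O^*(\eta)$. It follows that $e_j=\epsilon+O^*(\eta)$ and $\nu=O^*(\epsilon)$. For large $d_1$, we have $0.9\epsilon\le e_j\le1.1\epsilon$ and $w_j\le1+\epsilon$.

Take $K=1$, one alarm letter, and one quiet letter. Cell $j$ has prior weight $u_j=w_j+e_j$, miss probability $\epsilon_j=e_j/u_j$, and false-alarm probability $c\beta_j$. The cost $c$ may be any positive rational at most $\epsilon^4$. Then (3) holds, and $\phi_j(Z)=\min\{u_j,\beta_jZ\}$.

A schedule now has a single path. On a sweep, probing $j$ lowers its weight from $w_j+e_j$ to $e_j$. Thus

$$|u(t_j-1)|=w_j+R_j+M\epsilon,\qquad Z_j(t_j)=R_j+M\epsilon-e_j,\qquad u(T)=(e_j)_j.$$

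By (11), $u_j-\beta_j(M\epsilon-e_j)=h_j-\nu$. The cost (5) of a sweep is therefore

$$\mathcal C=C'+\min_x\sum_j\big[(1+\beta_jx_j)R_j-(h_j-\nu)x_j\big],\tag{12}$$

where $C'$ does not depend on the order. Here $x_j=1$ means that an alarm from $j$ is trusted. For a given order, a minimizing $x$ is found one coordinate at a time.

Now fix $x$ in (12) and minimize over orders instead. By Lemma 7, the result is

$$C_0+\Delta(x)+\nu(|x|-n)\tag{13}$$

for a constant $C_0$. By Lemma 6 and $\nu=O^*(\epsilon)$, the quantity (13) equals $C_0$ if $\Delta(x)=0$. Otherwise it is at least $C_0+\eta^3/4$. In particular, every sweep costs at least $C_0$.

It remains to exclude the other paths. Let $\chi(i)=i+\min\{1,\beta(i-1)\}$. By Lemma 1(c), every sweep costs $\sum_{i=1}^M\chi(i)+O^*(\epsilon)$.

Consider a path that leaves $l\ge1$ cells unprobed. In the bound of Lemma 1(c), its first probes contribute $\sum_{i>l}\chi(i)+O^*(\epsilon)$. Its $l$ repeated probes and the term $n_T$ contribute at least $l^2+l$. On the other hand,

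$$\sum_{i\le l}\chi(i)\le\frac{l(l+1)}2+l-1\le l^2+l-1.$$

So this path costs at least $C_0+1/2$.

### C. Completion of the Proofs

Suppose the 3-PARTITION instance has a solution. By (13) and Lemma 1(b), $V(u)\le C_0+O^*(\epsilon^4)$. Let $\Gamma$ be a deterministic strategy with

$$J(u,\Gamma)\le V(u)+\eta^3/8.\tag{14}$$

By Lemmas 1 and 2(i), it follows a schedule of cost at most $C_0+\eta^3/8+O^*(\epsilon^4)$. For large $d_2$, this is less than $C_0+\eta^3/4$. The schedule is therefore a sweep, and every $x$ that minimizes (12) for its order has $\Delta(x)=0$.

This gives a decision procedure. Run $\Gamma$ for $M$ steps on quiet letters, and reject unless the result is a sweep. Otherwise compute a minimizing $x$, and accept exactly when $\Delta(x)=0$. By Lemma 6, the procedure never accepts an instance without a solution. It accepts every solvable instance for which (14) holds.

Since $V(u)\le8M^2$, inequality (14) follows from $R(\Gamma)\le(1+M^{-d})R^*$ for a suitable constant $d$, independent of $c$. Taking $c=\epsilon^4$ proves the first claim of Theorem 2.

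Suppose next that $R^*$ has a fully polynomial-time approximation scheme. At each of the first $M$ steps of the quiet history, use (1) to estimate every $V(v;B)$ to within $\eta^3/(16M)$, where $v$ is the current unnormalized vector. This takes polynomial time, since these values are $O^*(1)$. Probe a cell with the smallest estimate.

Extend these choices to a strategy by acting optimally after an alarm or after time $M$. The decision procedure never needs to compute this extension. By Lemma 1(a), $V(v)=\min_BV(v;B)$ at each of the $M$ steps, so each step loses at most $\eta^3/(8M)$. Summing these losses gives (14), and hence P = NP. This completes the proof of Theorem 2.

For Corollary 2, fix an integer $b\ge(A+d)/\alpha$ and take $c=\epsilon^4\,3^{-M^b}$. The instance still has polynomial length, and $M^A(\log(1/c))^{-\alpha}\le M^{-d}$. A policy with the stated guarantee would therefore satisfy (14) and decide 3-PARTITION in polynomial time. ∎

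## References

[1] B. Huang, K. Cohen, and Q. Zhao, "Active anomaly detection in heterogeneous processes," *IEEE Trans. Inf. Theory*, vol. 65, 2019; arXiv:1704.00766.

[2] H. Chernoff, "Sequential design of experiments," *Ann. Math. Statist.*, vol. 30, 1959.

[3] K. Cohen and Q. Zhao, "Active hypothesis testing for anomaly detection," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[4] A. Tsopelakos and G. Fellouris, "Asymptotically optimal sequential anomaly identification with ordering sampling rules," arXiv:2309.14528.

[5] S. P. Lalley and G. Lorden, "A control problem arising in the sequential design of experiments," *Ann. Probab.*, vol. 14, 1986.

[6] J. B. Kadane, "Optimal whereabouts search," *Oper. Res.*, vol. 19, 1971.

[7] D. A. Castañón, "Optimal search strategies in dynamic hypothesis testing," *IEEE Trans. Syst., Man, Cybern.*, vol. 25, 1995.

[8] T. Y. Simchi, Y. Kochman, and O. Sabag, "Yes, follow the leader! On optimal Gaussian scanning," arXiv:2612.45534.

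[9] L. Hyafil and R. L. Rivest, "Constructing optimal binary decision trees is NP-complete," *Inf. Process. Lett.*, vol. 5, 1976.

[10] C. H. Papadimitriou and J. N. Tsitsiklis, "The complexity of Markov decision processes," *Math. Oper. Res.*, vol. 12, 1987.

[11] I. Wegener, "Optimal search with positive switch cost is NP-hard," *Inf. Process. Lett.*, vol. 21, 1985.

[12] K. E. Trummel and J. R. Weisinger, "The complexity of the optimal searcher path problem," *Oper. Res.*, vol. 34, 1986.

[13] H. Fu, J. Li, and D. Liu, "Pandora box problem with nonobligatory inspection: Hardness and approximation scheme," in *Proc. STOC*, 2023; arXiv:2207.09545.

[14] C. Haase and S. Kiefer, "The odds of staying on budget," in *Proc. ICALP*, 2015; arXiv:1409.8228.

[15] H. Hoogeveen and G. J. Woeginger, "Some comments on sequencing with controllable processing times," *Computing*, vol. 68, 2002.

[16] W. E. Smith, "Various optimizers for single-stage production," *Naval Res. Logist. Quart.*, vol. 3, 1956.

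[17] R. Cole, J. R. Correa, V. Gkatzelis, V. Mirrokni, and N. Olver, "Inner product spaces for MinSum coordination mechanisms," in *Proc. STOC*, 2011.

[18] L. J. Stockmeyer and A. R. Meyer, "Word problems requiring exponential time," in *Proc. STOC*, 1973.

[19] M. R. Garey and D. S. Johnson, *Computers and Intractability*. Freeman, 1979.
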